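\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ftail}{\overline F}
\newcommand{\Gtail}{\overline G}
\newcommand{\NME}{N_{\mathrm{ME}}}
\newcommand{\NPH}{N_{\mathrm{PH}}}
\newcommand{\NR}{N_{\mathrm{real}}}
\newcommand{\NE}{N_{\mathrm{Er}}}
\newcommand{\Nruin}{N_{\mathrm{ruin}}}

\begin{document}

\title{The number of phases needed to approximate a heavy tail}
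\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least number of phases with which a phase-type distribution can
match a continuous heavy tail within a fixed relative error $\eps$ on $[0,u]$,
as $u\to\infty$. Suppose that the tail is asymptotic to $\e^{-R}$, where $R$
satisfies a condition of von Mises type that holds for lognormal and
heavy-tailed Weibullian distributions. We prove that the least number of phases
is asymptotic to
\[
 \frac1h\int^u\sqrt{-R''(x)}\,\dd x,\qquad\text{where}\quad
 \eps=\prod_{m\ge1}\tanh^2\frac{(2m-1)h^2}{16}.
\]
The lower bound holds for all matrix-exponential functions. It is attained
asymptotically by truncated discrete scale mixtures of exponentials, with an
Erlang correction in the body. The same formula holds for ruin probabilities
when the integrated tail is subexponential and satisfies this condition. Under
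the same condition we characterize the discrete supports that allow a
phase-type scale mixture to be tail equivalent to its target. This gives an
explicit integer-valued scaling for the lognormal. For regularly varying tails
we obtain the exact asymptotic number of phases when the eigenvalues are
required to be real. Without that requirement we obtain asymptotic bounds whose
ratio tends to one as $\eps\to0$.
\end{abstract}

\section{Introduction}

Let $F$ be a heavy-tailed distribution with tail $\Ftail=1-F$. This paper is
about the least dimension $n$ of a phase-type (PH) distribution
$\mathrm{PH}(\bm\beta,\bm\Lambda)$ such that
\begin{equation}\label{goal}
 \big|\bm\beta\e^{\bm\Lambda x}\bm e-\Ftail(x)\big|\le\eps\Ftail(x),
 \qquad 0\le x\le u,
\end{equation}
where $\bm e$ is a column of ones. The error in \eqref{goal} is relative because
the probabilities of interest in risk theory are small. Every PH distribution is
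light-tailed, so $n$ has to grow with the level $u$. The rate of this growth
determines the size of the matrices that a heavy-tailed model requires.

A systematic source of approximations is the class of \emph{phase-type scale
mixtures}, the laws of products $S\cdot Y$ of a PH variable $Y$ and an
independent positive variable $S$. \citet{BNS} calculated ruin probabilities for
this class when $S$ is discrete, and \citet{PRXY} and \citet{BR} developed
approximation and fitting procedures. The tails of these distributions were
studied by \citet{RX}, whose paper is our starting point, and later by
\citet{ABBY}. Rojas-Nandayapa and Xie observed that the support of $S$ involves a
trade-off. A lattice can preserve the tail behavior but leads to long series,
while a geometric progression leads to short series and an oscillating error.
They also noted the difficulty of finding a scaling distribution that reproduces
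a lognormal tail. This raises the question of which support is best, and the
larger question of whether some other PH distribution would be more economical
than any scale mixture.

Earlier work on the size of such approximations mostly concerns constructions.
\citet{FW} fit hyperexponential distributions to long tails. \citet{VAVZ} ask how
many phases are needed for a ruin probability, and give sufficient numbers for a
prescribed absolute error when the claims are completely monotone. Much more is
known about the power function $x^{-\alpha}$. Exponential sums with geometric
rates are analysed by \citet{BC}, \citet{BM} and \citet{McLean}, and the preprint
\citet{Sharp} finds the sharp number of real exponentials for a small absolute
error on a half-line. Lower bounds based on the rank of a Hankel matrix go back
to Kronecker's theorem. For a recent bound of this kind, which allows complex
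exponents and is sharp up to constant factors, see \citet{Impurity}. The work
closest to our lower bound in method is that of \citet{MWY}. They use smallest
eigenvalues of Toeplitz matrices to find, up to constant factors, the number of
components needed to approximate a Gaussian mixture. We are not aware of earlier
matching bounds for \eqref{goal} in the lognormal or Weibull case.

Our main result, Theorem \ref{main}, concerns heavy tails in the Gumbel domain of
attraction that satisfy the smoothness condition (G) of Section \ref{secG}. It
gives the least dimension in \eqref{goal} up to a factor $1+o(1)$ as
$u\to\infty$, for every fixed $\eps\in(0,1)$. With $\ell=\log(1/\Ftail(u))$, the
answer is an explicit multiple of $\ell^{1/2}$ for Weibullian tails and of
$\ell^{3/4}$ for lognormal tails. Discrete scale mixtures of exponentials attain
it, after a correction in the body of the distribution. Cycles, complex
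eigenvalues and negative weights cannot improve the constant. The constant can be
found exactly because two quantities turn out to be the same quotient of theta
functions: the relative oscillation of a sum of equally spaced Gaussian curves,
and the reciprocal condition number of a Gaussian Toeplitz matrix.

Next, we treat regularly varying tails. Here a geometric support is
asymptotically optimal among all representations with real eigenvalues. Complex
eigenvalues can save at most a proportion of the phases that vanishes as
$\eps\to0$. For arbitrary scale mixtures of exponentials we determine the number
of phases up to factors depending only on $\eps$. We also carry the asymptotic
results over to the Cram\'er--Lundberg ruin probability.

Finally, under (G) and for any given PH variable $Y$, we decide which increasing
sequences can support a scaling variable $S$ with
$\Prob(SY>x)\sim\Ftail(x)$. The integers work for the lognormal, and they work for
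a Weibullian tail exactly when its shape parameter is below $2/3$. Geometric
progressions never work under (G).

Section \ref{sec2} contains the notation and the general tools. The numbers of
phases are determined in Section \ref{sec3}, and prescribed supports are studied
in Section \ref{sec4}. Section \ref{sec5} concludes. The classical results that we
use are stated in the Appendix as (A1)--(A6).

\section{Preliminaries}\label{sec2}

Throughout, $F$ is a continuous distribution on $(0,\infty)$ with unbounded
support, and $0<\eps<1$. A function $g$ is an \emph{$(\eps,u)$-fit} of $F$ if
$|g-\Ftail|\le\eps\Ftail$ on $[0,u]$.

A \emph{matrix-exponential (ME) function of order $n$} is a function
$g(x)=\bm\beta\e^{\bm\Lambda x}\bm v$, where $\bm\Lambda$ is a real $n\times n$
matrix and $\bm\beta,\bm v$ are real vectors. No sign conditions are imposed. By
the Jordan decomposition,
\begin{equation}\label{expansion}
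 g(x)=\sum_\zeta P_\zeta(x)\e^{\zeta x},\qquad \sum_\zeta(\deg P_\zeta+1)\le n,
\end{equation}
where the $\zeta$ are distinct eigenvalues of $\bm\Lambda$, the $P_\zeta$ are
nonzero polynomials, and nonreal terms occur in conjugate pairs. We call a term
\emph{pure} if $\zeta$ is real and $P_\zeta$ is a positive constant.

Let $\NME(\eps,u)$ be the least order of an ME function that is an $(\eps,u)$-fit
of $F$. We define $\NR$, $\NPH$ and $\NE$ in the same way, allowing respectively
only ME functions with real eigenvalues, only tails of PH distributions, and only
tails of finite mixtures of Erlang distributions. The components of an Erlang
mixture may have different rates, and its order is the sum of their shape
parameters. Thus
\begin{equation}\label{chain}
 \NME\le\NPH\le\NE,\qquad \NME\le\NR\le\NE .
\end{equation}

The following two lemmas restrict what a function of order $n$ can do. The first
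is a version of Kronecker's rank bound that takes signs into account. The second
is a standard consequence of Rolle's theorem \citep[cf.][]{Braess}.

\begin{Lemma}\label{inertia}
Let $g$ be an ME function of order $n$ with $n_1$ pure terms. If the matrix
$\big(g(\frac{x_i+x_j}2)\big)_{i,j=1}^m$ is positive definite for some points
$x_1,\dots,x_m$, then
\[
 m\le n_1+\tfrac23(n-n_1)\le n .
\]
\end{Lemma}

\begin{proof}
The number of positive squares of a real quadratic form is subadditive, so we may
treat the terms of \eqref{expansion} separately. A term with $\deg P_\zeta=k-1$
contributes to $\sum c_ic_jg(\frac{x_i+x_j}2)$ a linear combination of the
products $\mu_a\mu_b$ with $a+b\le k-1$, where
$\mu_a=\sum_ic_ix_i^a\e^{\zeta x_i/2}$.

If $\zeta$ is real, this form vanishes when $\mu_a=0$ for all
$a<\lceil k/2\rceil$. It therefore has at most $\lceil k/2\rceil$ positive
squares, which is at most $2k/3$ for $k\ge2$. For $k=1$ it has none unless the
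term is pure. A conjugate pair uses $2k$ of the $n$ dimensions and contributes the
real part of a complex quadratic form in $(\mu_0,\dots,\mu_{k-1})\in\mathbb C^k$.
That real part changes sign when the argument is multiplied by $\ii$, so it has at
most $k$ positive squares.
\end{proof}

By an \emph{exponential series} we mean a function
\begin{equation}\label{series}
 \Theta(x)=\sum_{k\ge1}p_k\e^{-t_kx},\qquad p_k>0,\quad\sum_kp_k<\infty,
 \quad t_1>t_2>\cdots\to0 .
\end{equation}
Up to normalization, this is the tail of a scale mixture of exponentials whose
scaling distribution is supported on $\{1/t_k\}$.

\begin{Lemma}\label{zeros}
If $\Theta$ is an exponential series and $g$ is an ME function of order $n$ with
real eigenvalues, then $\Theta-g$ has at most $2n$ zeros in $(0,\infty)$.
\end{Lemma}

\begin{proof}
Let $P$ be the characteristic polynomial of $\bm\Lambda$ and let
$\partial=\dd/\dd x$. For real $\zeta$, the operator
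$\partial-\zeta=\e^{\zeta x}\partial\,\e^{-\zeta x}$ lowers the number of zeros by
at most one. If $\Theta-g$ had $2n+1$ zeros, then
$P(\partial)^2(\Theta-g)=\sum_kp_kP(-t_k)^2\e^{-t_kx}$ would have a zero. But this
function is strictly positive.
\end{proof}

\subsection{General lower and upper bounds}

Our lower bounds for ME functions come from the kernel
\begin{equation}\label{kernel}
 K(x,y)=\frac{f((x+y)/2)}{\sqrt{f(x)f(y)}},
\end{equation}
where $f$ is a positive function with $f(x)\sim\Ftail(x)$ as $x\to\infty$.

\begin{Proposition}\label{lower}
Let $x_1<x_2<\cdots\to\infty$. Suppose that $K(x_i,x_{i+k})\to a_k$ as
$i\to\infty$ for each $k\ge0$, and that $\sum_k\sup_iK(x_i,x_{i+k})<\infty$. Put
$A(\xi)=\sum_{k\in\ZZ}a_{|k|}\e^{\ii k\xi}$ and assume that
\[
 \eps<\frac{\min_\xi A(\xi)}{A(0)} .
\]
Then there is a constant $i_0$, independent of $u$, such that every ME function of
order $n$ with $n_1$ pure terms that is an $(\eps,u)$-fit satisfies
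\[
 n\ge n_1+\tfrac23(n-n_1)\ge\#\{i:x_i\le u\}-i_0 .
\]
\end{Proposition}

\begin{proof}
Choose $\eps'\in(\eps,1)$ with $\eps'A(0)<\min A$, and let
$d_k=\sup_{i\ge i_0}|K(x_i,x_{i+k})-a_k|$. By dominated convergence and
$f\sim\Ftail$, we can take $i_0$ so large that
\begin{equation}\label{margin}
 \eps'A(0)+2\sum_{k\in\ZZ}d_{|k|}<\min A
\end{equation}
and that every $(\eps,u)$-fit $g$ satisfies $|g/f-1|\le\eps'$ on $[x_{i_0},u]$.
For the indices $i,j\ge i_0$ with $x_i,x_j\le u$, set
\[
 M_{ij}=\frac{g((x_i+x_j)/2)}{\sqrt{f(x_i)f(x_j)}} .
\]
Then $|M_{ij}-a_{|i-j|}|\le\eps'a_{|i-j|}+2d_{|i-j|}$. The norm of a symmetric
matrix is at most its largest absolute row sum, so the norm of
$M-(a_{|i-j|})$ is at most the left side of \eqref{margin}. On the other hand, for
real $c_j$,
\[
 \sum_{i,j}c_ic_ja_{|i-j|}
 =\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jc_j\e^{\ii j\xi}\Big|^2A(\xi)\,\dd\xi
 \ge\min A\cdot\sum_jc_j^2 .
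\]
Hence $M$ is positive definite, and so is $\big(g(\frac{x_i+x_j}2)\big)$. Now apply
Lemma \ref{inertia}.
\end{proof}

For the upper bounds we must turn a series that is accurate at infinity into a
distribution that is accurate on all of $[0,u]$. We do this for tails and
integrated tails together. For a finite measure $\nu$ on $(0,\infty)$, write
\[
 T_0\nu(x)=\nu((x,\infty)),\qquad T_1\nu(x)=\int_x^\infty T_0\nu(y)\,\dd y .
\]

\begin{Proposition}\label{upper}
Let $j\in\{0,1\}$. Let $B$ be a distribution on $(0,\infty)$ such that $I=T_jB$ is
finite and continuous, and $\e^{tx}I(x)\to\infty$ for all $t>0$. Suppose that the
series \eqref{series} and the integers $n(u)\to\infty$ satisfy
\begin{equation}\label{hyp}
 \limsup_{x\to\infty}\Big|\frac{\Theta(x)}{I(x)}-1\Big|<\eps,\qquad
 \lim_{u\to\infty}\ \sup_{0\le x\le u}\frac1{I(x)}\sum_{k>n(u)}p_k\e^{-t_kx}=0 .
\end{equation}
For every $\delta_0>0$ there are an index $k_0$ and a finite positive combination
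$\nu^*$ of Erlang laws with the following property. For all large $u$, the
probability measure $B_u$ proportional to
\[
 \nu^*+\sum_{k_0<k\le n(u)}p_kt_k^{\,j}\,\mathrm{Exp}(t_k)
\]
satisfies $|T_jB_u-I|\le\min\{\eps I,\delta_0\}$ on $[0,u]$. The order of $B_u$ is
$n(u)+O(1)$.
\end{Proposition}

\begin{proof}
Fix $\eps'<\eps$ larger than the upper limit in \eqref{hyp}, and a small
$\delta\in(0,1)$. Choose $x_1$ with $\Theta\le(1+\eps')I$ on $[x_1,\infty)$. Each
term of $\Theta$ is $o(I(x))$, so deleting finitely many terms does not change the
upper limit. Delete enough initial terms that $\Theta(0)\le\delta I(x_1)$ and all
remaining $t_k\le1$. Now $\Theta\le(1+\eps')I$ on $[0,\infty)$.

Choose $x_2$ with $\Theta\ge(1-\eps')I$ on $[x_2,\infty)$. Write $\Theta=V+U$,
where $U$ consists of the terms with $k>k_0$, and $k_0$ is so large that $V\ne0$ and
$U(0)\le\eps'I(x_2)$. Define
\[
 W=\max\{I-U(0),V\},\qquad Z=W+U=\max\{I-U(0)+U,\ \Theta\}.
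\]
The first entry of the last maximum is at most $I$, and it is at least
$(1-\eps')I$ on $[0,x_2]$. Consequently
\begin{equation}\label{Z}
 |Z-I|\le\eps'I\qquad\text{and}\qquad|Z-I|\le\Theta(0)\le\delta I(0)
 \qquad\text{on }[0,\infty).
\end{equation}

The function $W$ is continuous and nonincreasing, and it is convex if $j=1$. It
equals $I-U(0)$ near zero and equals $V$ near infinity. Hence $W=T_j\nu$ for a
finite measure $\nu$ on $(0,\infty)$ with $\int\e^{2ty}\nu(\dd y)<\infty$ for some
$t>0$. The mass of $\nu$ is $1-U(0)$ if $j=0$, and $1$ if $j=1$. It follows that $Z$
is the image under $T_j$ of the measure
$\nu+\sum_{k>k_0}p_kt_k^{\,j}\mathrm{Exp}(t_k)$, whose mass lies in
$[1,1+\delta I(0)]$.

Let $\nu_m$ be the mixture, with respect to $\nu(\dd y)$, of the Erlang laws with
shape $\lceil m\min\{y,m\}\rceil$ and rate $m$. This is a finite combination of
Erlang laws with the same mass as $\nu$, and $\nu_m\to\nu$ weakly. For $m\ge2t$,
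\[
 \int\e^{ty}\nu_m(\dd y)\le\int\e^{2t(y+1)}\nu(\dd y).
\]
Thus $T_j\nu_m(x)\le C\e^{-tx}$ uniformly in such $m$, and $T_j\nu_m\to W$
pointwise. The convergence is uniform on compact sets, since the functions are
monotone and $W$ is continuous. As $\e^{tx}I(x)\to\infty$, we can choose
$\nu^*=\nu_m$ with $|T_j\nu^*-W|\le\delta I$ on $[0,\infty)$.

Now remove the terms with $k>n(u)$ and normalize. By \eqref{hyp}, for large $u$ we
get $|T_jB_u-Z|\le C'\delta I$ on $[0,u]$, where $C'$ depends only on $I(0)$.
Together with \eqref{Z}, this proves the claim if $\delta$ is small enough.
\end{proof}

\section{The minimal number of phases}\label{sec3}

\subsection{The Gumbel domain of attraction}\label{secG}

We work under the following condition.
\begin{itemize}
\item[(G)] $\Ftail(x)\sim f(x)=\e^{-R(x)}$, where $R$ is of class $C^3$ on some
half-line $[x_0,\infty)$. The hazard rate $r=R'$ satisfies $r'<0$ and $r(x)\to0$,
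and the function $w=(-r')^{-1/2}$ satisfies $w'(x)\to0$.
\end{itemize}
No smoothness is required of $F$ itself. The condition $w'\to0$ is the usual
sufficient condition for $-R$ to be asymptotically parabolic in the sense of
\citet{BKR}; see also \citet{FY}. We enlarge $x_0$ so that $|w'|\le1$, and define
\begin{equation}\label{length}
 L(x)=\int_{x_0}^x\frac{\dd y}{w(y)}=\int_{x_0}^x\sqrt{-R''(y)}\,\dd y .
\end{equation}
The function
\begin{equation}\label{Eh}
 E(h)=\prod_{m\ge1}\tanh^2\frac{(2m-1)h^2}{16},\qquad h>0,
\end{equation}
is continuous and increases strictly from $0$ to $1$. Let $h(\eps)$ be its inverse.

\begin{theorem}\label{main}
Assume \textup{(G)} and fix $\eps\in(0,1)$.
\begin{enumerate}[\upshape(a)]
\item As $u\to\infty$,
\[
 \NME(\eps,u)\sim\NPH(\eps,u)\sim\NE(\eps,u)\sim\frac{L(u)}{h(\eps)} .
\]
\item For $h<h(\eps)$, define $z_k$ by $L(z_k)=kh$, $k\ge1$, and put
\begin{equation}\label{optimal}
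 t_k=r(z_k),\qquad p_k=c_hf(z_k)\e^{t_kz_k},\qquad
 c_h=2\Big/\sum_{k\in\ZZ}\e^{-k^2h^2/8}.
\end{equation}
These define an exponential series. For large $u$, a truncation of it, added to a
fixed finite combination of Erlang tails and normalized, is an $(\eps,u)$-fit of
order $(1+o(1))L(u)/h$.
\item If ME functions of order $n(u)\sim L(u)/h(\eps)$ are $(\eps,u)$-fits, then
they have $(1-o(1))n(u)$ pure terms.
\end{enumerate}
\end{theorem}

The proof rests on the fact that $R$ is nearly quadratic on intervals over which
$L$ changes by a bounded amount. Put $d(x,y)=|L(x)-L(y)|$. By Taylor's formula, the
deviations of $R$ from its tangents and chords are
\begin{align}
 D(x,z)&:=R(z)+r(z)(x-z)-R(x)=\int_z^x\frac{x-y}{w(y)^2}\,\dd y,\label{D}\\
 J(x,z)&:=R\Big(\frac{x+z}2\Big)-\frac{R(x)+R(z)}2
 =-\frac12\int_x^z\min\{y-x,z-y\}R''(y)\,\dd y,\label{J}
\end{align}
where the last integral is written for $x\le z$. Note that $K=\e^{-J}$ and
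\begin{equation}\label{tangent}
 f(z)\e^{-r(z)(x-z)}=f(x)\e^{-D(x,z)} .
\end{equation}

\begin{Lemma}\label{geometry}
Assume \textup{(G)}.
\begin{enumerate}[\upshape(i)]
\item As $x\to\infty$, we have $w(x)/x\to0$, while $L(x)$, $w(x)r(x)$ and $xr(x)$
tend to infinity.
\item If $x\to\infty$ and $d=d(x,z)$ stays bounded, then uniformly
\[
 \frac{w(z)}{w(x)}\to1,\qquad\frac zx\to1,\qquad
 D(x,z)-\frac{d^2}2\to0,\qquad J(x,z)-\frac{d^2}8\to0 .
\]
\item For all $x,z\ge x_0$, we have $D(x,z)\ge(d(x,z)-1)/2$ and
$J(x,z)\ge(d(x,z)-2)/4$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $w'\to0$, we have $w(x)=o(x)$ and so $L(x)\to\infty$. For $\delta>0$ and large
$x$,
\[
 r(x)=\int_0^\infty\frac{\dd y}{w(x+y)^2}
 \ge\int_0^\infty\frac{\dd y}{(w(x)+\delta y)^2}=\frac1{\delta w(x)} .
\]
This proves (i). The derivatives of $\log w$ and $\log x$ with respect to $L$ are
$w'$ and $w/x$, and both tend to zero. This gives the first two limits in (ii), and
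also $|x-z|/w(x)-d\to0$. The other two limits follow from \eqref{D} and \eqref{J}.

If $d(x,y)\ge1$, then $|w'|\le1$ gives
$|x-y|\ge w(y)\int_0^1\e^{-s}\dd s\ge w(y)/2$. To obtain (iii), restrict the
integral in \eqref{D} to the points $y$ with $d(x,y)\ge1$, and the integral in
\eqref{J} to those with $d(x,y)\ge1$ and $d(y,z)\ge1$.
\end{proof}

In particular $(1/r)'=(wr)^{-2}\to0$, so $f$ is a von Mises function and $F$ lies in
the Gumbel domain of attraction. Also $\e^{tx}\Ftail(x)\to\infty$ for all $t>0$,
because $r\to0$.

\begin{proof}[Proof of Theorem \ref{main}]
For $h>0$ let $q=\e^{-h^2/8}$, define $z_k$ by $L(z_k)=kh$, and write
$\vartheta(\xi;q)=\sum_{k\in\ZZ}q^{k^2}\e^{\ii k\xi}$. By the product formula (A1),
$\vartheta(\cdot\,;q)$ is largest at $0$ and smallest at $\pi$, and
\begin{equation}\label{quotient}
 \frac{\vartheta(\pi;q)}{\vartheta(0;q)}
 =\prod_{m\ge1}\Big(\frac{1-q^{2m-1}}{1+q^{2m-1}}\Big)^2=E(h).
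\end{equation}

\emph{Lower bound.} Let $h>h(\eps)$. By Lemma \ref{geometry},
\[
 \lim_{i\to\infty}K(z_i,z_{i+k})=q^{k^2},\qquad K(z_i,z_{i+k})\le\e^{-(kh-2)/4}.
\]
Since $\eps<E(h)$, Proposition \ref{lower} applies with $A=\vartheta(\cdot\,;q)$.
Hence every $(\eps,u)$-fit of order $n$ with $n_1$ pure terms satisfies
\begin{equation}\label{count}
 n-\tfrac13(n-n_1)\ge L(u)/h-O(1).
\end{equation}

\emph{Upper bound.} Let $h<h(\eps)$ and let $\Theta$ be the series with the
coefficients \eqref{optimal}. By \eqref{tangent},
\[
 \frac{\Theta(x)}{f(x)}=c_h\sum_{k\ge1}\e^{-D(x,z_k)},\qquad x\ge x_0 .
\]
This converges by Lemma \ref{geometry}(iii). Since the $t_k$ are bounded,
convergence at $x_0$ implies $\sum p_k<\infty$. For any $b>0$, the terms with
$d(x,z_k)>b$ add up to $O(\e^{-b/2})$, uniformly in $x$. Lemma \ref{geometry}(ii)
applies to the boundedly many other terms. Letting $x\to\infty$ and then
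$b\to\infty$, we find that
\[
 \frac{\Theta(x)}{f(x)}-c_h\Phi(L(x))\to0,\qquad\text{where}\quad
 \Phi(v)=\sum_{k\in\ZZ}\e^{-(v-kh)^2/2}.
\]
By the Poisson formula in (A1), $\Phi$ is largest at $0$ and smallest at $h/2$. Its
values there are
\[
 \Phi(0)=\sum_{k\text{ even}}q^{k^2}=\frac{\vartheta(0;q)+\vartheta(\pi;q)}2,\qquad
 \Phi(h/2)=\sum_{k\text{ odd}}q^{k^2}=\frac{\vartheta(0;q)-\vartheta(\pi;q)}2 .
\]
As $c_h=2/\vartheta(0;q)$, the range of $c_h\Phi$ is $[1-E(h),1+E(h)]$, with the same
$E(h)$ as in \eqref{quotient}. Therefore
$\limsup_{x\to\infty}|\Theta(x)/\Ftail(x)-1|=E(h)<\eps$.

Take $n(u)=\lceil L(u)/h+\sqrt{L(u)}\rceil$. For $x_0\le x\le u$,
\[
 \frac1{f(x)}\sum_{k>n(u)}p_k\e^{-t_kx}\le c_h\sum_{k>n(u)}\e^{-(kh-L(u)-1)/2},
\]
which tends to zero as $u\to\infty$. For $x\le x_0$ it is enough that
$\sum_{k>n(u)}p_k\to0$. So \eqref{hyp} holds with $I=\Ftail$, and Proposition
\ref{upper} with $j=0$ proves (b).

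Part (a) follows from \eqref{chain} by letting $h\uparrow h(\eps)$ in (b) and
$h\downarrow h(\eps)$ in \eqref{count}. The latter limit also gives $n-n_1=o(n)$ in
the situation of (c).
\end{proof}

\begin{Remark}
The Poisson formula gives
$E(h)=2\e^{-2\pi^2/h^2}\big(1+O(\e^{-8\pi^2/h^2})\big)$ as $h\to0$. Thus $h(\eps)$ is
very close to $\pi\sqrt{2/\log(2/\eps)}$ for small $\eps$. For instance,
$h(0.01)\approx1.93$. Inequality \eqref{count} also shows that fits without pure
terms need asymptotically at least $3/2$ times the optimal number of phases. This
applies to finite scale mixtures of an Erlang distribution of shape two or more.
\end{Remark}

In the next two examples $\ell=\log(1/\Ftail(u))$, and $s_k=1/t_k$ denotes the
support of the scaling distribution in \eqref{optimal}.

\begin{Example}[Weibullian tails]\label{exW}
Let $\Ftail(x)\sim Cx^b\exp(-cx^p)$ with $C,c>0$ and $0<p<1$. Then
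$-R''(x)=cp(1-p)x^{p-2}-bx^{-2}$ and $w'(x)=O(x^{-p/2})$, so (G) holds. We obtain
\[
 \NPH(\eps,u)\sim\frac2{h(\eps)}\sqrt{\frac{1-p}p}\;\ell^{1/2},
\]
and $s_k$ is asymptotically proportional to $k^{2(1-p)/p}$.
\end{Example}

\begin{Example}[Lognormal tails]\label{exL}
For $\mathrm{LN}(\mu,\sigma^2)$, put $y=\log x-\mu$. By Mills' ratio we may take
\[
 R(x)=\frac{y^2}{2\sigma^2}+\log\frac{\sqrt{2\pi}\,y}{\sigma},\qquad
 r(x)=\frac1x\Big(\frac y{\sigma^2}+\frac1y\Big).
\]
Then $w(x)\sim\sigma x/\sqrt y$ and $w'(x)\sim\sigma/\sqrt y$, so (G) holds. Hence
\[
 \NPH(\eps,u)\sim\frac{2(\log u)^{3/2}}{3\sigma h(\eps)}
 \sim\frac{2\sqrt\sigma}{3h(\eps)}(2\ell)^{3/4},
 \qquad\log s_k\sim(3\sigma hk/2)^{2/3}.
\]
This support is sparser than any lattice and denser than any geometric progression.
\end{Example}

\begin{Remark}
Condition (G) holds whenever $R$ is a logarithmico-exponential function in Hardy's
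sense with $R(x)/x\to0$ and $R(x)/\log x\to\infty$. For such functions all the
relevant limits exist, and l'H\^opital's rule gives in turn $r\to0$, $xr\to\infty$,
$-x^2r'\to\infty$ and $w'\to0$.
\end{Remark}

\subsection{The Fr\'echet domain of attraction}

Fix $\alpha>0$. For $\tau>0$ define the $\tau$-periodic functions
\[
 \Phi_\tau(v)=\sum_{k\in\ZZ}\phi(v-k\tau),\qquad
 \Psi_\tau=\frac{2\Phi_\tau}{\max\Phi_\tau+\min\Phi_\tau},
 \qquad\text{where }\phi(v)=\exp(\alpha v-\e^v).
\]
Define $E_\alpha(\tau)$ by writing the range of $\Psi_\tau$ as
$[1-E_\alpha(\tau),1+E_\alpha(\tau)]$. The series
\begin{equation}\label{trapezoid}
 x^{-\alpha}\Phi_\tau(\log x)=\sum_{k\in\ZZ}\e^{-\alpha k\tau}\exp(-x\e^{-k\tau})
\end{equation}
is, up to a constant factor, the trapezoidal approximation of $x^{-\alpha}$ studied
by \citet{BM}.

\begin{Lemma}\label{monotone}
The function $E_\alpha$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$.
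Its inverse $\tau(\eps)$ satisfies
\begin{equation}\label{tau}
 \frac{\pi^2}{\tau(\eps)}=\log\frac1\eps+\Big(\alpha-\frac12\Big)\log\log\frac1\eps+O(1),
 \qquad\eps\to0 .
\end{equation}
\end{Lemma}

\begin{proof}
Poisson summation gives
$\tau\Phi_\tau(v)=\sum_{m\in\ZZ}\Gamma(\alpha-2\pi\ii m/\tau)\e^{2\pi\ii mv/\tau}$.
By (A3), $\Phi_\tau$ is real analytic and nonconstant, $E_\alpha$ is continuous, and
$E_\alpha(\tau)\sim C\tau^{1/2-\alpha}\e^{-\pi^2/\tau}$ as $\tau\to0$. As
$\tau\to\infty$ we have $\max\Phi_\tau\ge\max\phi$ and $\Phi_\tau(\tau/2)\to0$, so
$E_\alpha(\tau)\to1$. It only remains to prove strict monotonicity.

Suppose that $\tau<\tau'$ and $E_\alpha(\tau')\le E_\alpha(\tau)$. Take one maximum
point and one minimum point of $\Psi_\tau$, together with their translates by
$\tau\ZZ$. Those in $[0,\log u]$ form an alternating sequence of
$2\tau^{-1}\log u+O(1)$ points. Given $\delta>0$ and $b\in[0,\tau']$, call such a
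point $v$ \emph{bad} if $|\Psi_{\tau'}(v+b)-1|>E_\alpha(\tau)-\delta$. The proportion
$\beta(\delta)$ of shifts $b$ for which $v$ is bad does not depend on $v$. It tends to
zero with $\delta$, because $\Psi_{\tau'}$ has finitely many extreme points in a
period. By averaging, we can choose $b$ so that at most a proportion $\beta(\delta)$
of the points are bad.

Expand $x^{-\alpha}\Psi_\tau(\log x)$ and $x^{-\alpha}\Psi_{\tau'}(\log x+b)$ as in
\eqref{trapezoid}. With errors at most $\delta x^{-\alpha}/3$ on $[1,u]$, we can
replace the first by its subseries $\Theta$ over $k\ge-k_1$, and the second by a sum
$g$ of $(\log u)/\tau'+O(1)$ of its terms. Here $k_1$ and the $O(1)$ bound do not
depend on $u$ or $b$. If $v$ is not bad, then $\Theta-g$ has the sign of
$\Psi_\tau(v)-1$ at $x=\e^v$. Each bad point removes at most two sign changes, so
Lemma \ref{zeros} yields
\[
 (1-2\beta(\delta))\frac{2\log u}{\tau}\le\frac{2\log u}{\tau'}+O(1).
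\]
This is false when $\delta$ is small and $u$ is large.
\end{proof}

\begin{theorem}\label{frechet}
Let $\Ftail$ be regularly varying with index $-\alpha<0$.
\begin{enumerate}[\upshape(a)]
\item For every $\eps\in(0,1)$, we have
$\NR(\eps,u)\sim\NE(\eps,u)\sim(\log u)/\tau(\eps)$ as $u\to\infty$.
\item There is a constant $C_\alpha$ such that, for all sufficiently small $\eps$,
\[
 \frac1{\tau(\eps)}-\frac{\log\log(1/\eps)}{2\pi^2}-C_\alpha
 \le\liminf_{u\to\infty}\frac{\NME(\eps,u)}{\log u}
 \le\limsup_{u\to\infty}\frac{\NPH(\eps,u)}{\log u}\le\frac1{\tau(\eps)} .
\]
\end{enumerate}
\end{theorem}

By \eqref{tau}, the ratio of the outer terms in (b) tends to one as $\eps\to0$.

\begin{proof}
For $\tau>0$ let $c=2/(\max\Phi_\tau+\min\Phi_\tau)$ and
\[
 \Theta(x)=c\sum_{k\ge1}\Ftail(\e^{k\tau})\exp(-x\e^{-k\tau}).
\]
Divide the $k$th term by $\Ftail(x)$ and put $v=\log x-k\tau$. By (A2), the quotient
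is $c\phi(v)+o(1)$ as $x\to\infty$, uniformly for bounded $v$. For $x\ge1$ it is at
most $C\max\{\e^{2\alpha v},\e^{\alpha v/2}\}\exp(-\e^v)$. Hence $\Theta$ is an
exponential series and
\begin{equation}\label{ripple}
 \Theta(x)/\Ftail(x)-\Psi_\tau(\log x)\to0 .
\end{equation}
The same bound gives the second condition of \eqref{hyp} for
$n(u)=\lceil\tau^{-1}\log u+\sqrt{\log u}\rceil$. If $\tau<\tau(\eps)$, Proposition
\ref{upper} now gives $\NE\le n(u)+O(1)$.

If $\tau>\tau(\eps)$ and $g$ is an $(\eps,u)$-fit, then \eqref{ripple} shows that
$\Theta-g$ is positive at the maxima and negative at the minima of
$\Psi_\tau(\log x)$, for $x$ between a fixed constant and $u$. So $\Theta-g$ has at
least $2\tau^{-1}\log u-O(1)$ zeros. Lemma \ref{zeros} gives
$\NR\ge\tau^{-1}\log u-O(1)$. Letting $\tau\to\tau(\eps)$ from both sides proves (a)
and the upper bound in (b).

For the lower bound in (b), use Proposition \ref{lower} with $f=\Ftail$ and
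$x_i=\e^{i\tau}$. The limits are $a_k=\cosh(k\tau/2)^{-\alpha}$. The summability
condition holds because, by (A2),
\[
 K(x,y)\le\frac{\Ftail(y/2)}{\sqrt{\Ftail(x)\Ftail(y)}}\le C(x/y)^{\alpha/4},
 \qquad1\le x\le y .
\]
Poisson summation and (A3) give
\[
 A(\xi)=\frac{2^\alpha}{\tau\Gamma(\alpha)}\sum_{m\in\ZZ}
 \Big|\Gamma\Big(\frac\alpha2+\ii\frac{\xi+2\pi m}\tau\Big)\Big|^2 .
\]
For $|\xi|\le\pi$, the term with $m=0$ is at least
$|\Gamma(\alpha/2+\ii\pi/\tau)|^2$. Also $A(0)=\sum_ka_{|k|}\le C/\tau$ for
$\tau\le1$. Thus $\min A/A(0)\ge c'\tau^{1-\alpha}\e^{-\pi^2/\tau}$ for $\tau\le1$,
where $c'>0$ depends only on $\alpha$. For small $\eps$, this exceeds $\eps$ when
\[
 \pi^2/\tau=\log(1/\eps)+(\alpha-1)\log\log(1/\eps)-C''
\]
and $C''$ is a large constant depending on $\alpha$. For this $\tau$ we have
$\NME\ge\tau^{-1}\log u-O(1)$, and comparison with \eqref{tau} completes the proof.
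\end{proof}

\subsection{Arbitrary scale mixtures of exponentials}

For completely monotone tails, the order of magnitude can be found without any
assumption on the behavior at infinity. Let $\Ftail(x)=\int\e^{-x/s}\dd H(s)$ for a
distribution $H$ on $(0,\infty)$. Define $J$ by \eqref{J} with the concave function
$R=-\log\Ftail$. Let $M(u)$ be the largest $m$ for which there are points
$0\le x_1<\dots<x_m\le u$ with $J(x_i,x_{i+1})\ge1$ for all $i<m$.

\begin{theorem}\label{general}
For every such $F$, every $u>0$ and every $\eps\in(0,1)$,
\[
 \frac{M(u)}{\lceil\log(4/(1-\eps))\rceil}\le\NME(\eps,u)\le\NE(\eps,u)
 \le3\Big\lceil\frac2{\log(1+\eps)}\Big\rceil M(u).
\]
The upper bound is achieved within the hyperexponential distributions.
\end{theorem}

\begin{proof}
The integral in \eqref{J} shows that $J(x,z)\ge J(x,y)+J(y,z)$ for $x<y<z$. In
particular $M(u)$ is finite. Put $b=\lceil\log(4/(1-\eps))\rceil$ and keep every
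$b$th point of a configuration that realizes $M(u)$. We obtain at least $M(u)/b$
points with $K(x_i,x_j)\le\e^{-b|i-j|}$, where $f=\Ftail$. Given an $(\eps,u)$-fit,
form the matrix $(M_{ij})$ as in the proof of Proposition \ref{lower}. Its diagonal
entries are at least $1-\eps$. Its off-diagonal row sums are at most
$2(1+\eps)/(\e^b-1)<1-\eps$. It is therefore positive definite, and Lemma
\ref{inertia} gives the lower bound.

For the upper bound put $\delta=\frac12\log(1+\eps)$. Choose
$0=y_0<\dots<y_m=u$ with $J(y_{k-1},y_k)=\delta$ for $k<m$ and
$J(y_{m-1},y_m)\le\delta$. Keeping every $\lceil1/\delta\rceil$th point shows that
$m\le\lceil1/\delta\rceil M(u)$. By (A4) there is a positive combination $g$ of at
most $2m+1$ exponentials that agrees with $\Ftail$ at the $y_k$ and at the midpoints
between them. In particular $g(0)=1$. On each interval $[y_{k-1},y_k]$, the concave
functions $R$ and $-\log g$ have the same chord and exceed it by at most $\delta$ at
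the midpoint. By concavity, both excesses lie in $[0,2\delta]$ on the whole interval.
Hence $|\log(g/\Ftail)|\le\log(1+\eps)$ on $[0,u]$.
\end{proof}

\subsection{Ruin probabilities}

Consider the Cram\'er--Lundberg model with unit premium rate, arrival rate $\kappa$,
and claim size distribution $B$ on $(0,\infty)$ with mean $\mu$. Assume that
$\rho=\kappa\mu<1$. In this subsection $F$ is the integrated tail distribution,
$\Ftail=T_1B/\mu$. The ruin probability with initial capital $x$ is
\begin{equation}\label{PK}
 \psi(x)=(1-\rho)\sum_{n\ge1}\rho^n\,\overline{F^{*n}}(x).
\end{equation}
Let $\Nruin(\eps,u)$ be the least order of a PH claim size distribution whose ruin
probability $\tilde\psi$, for the same premium and arrival rates, satisfies
$|\tilde\psi-\psi|\le\eps\psi$ on $[0,u]$.

\begin{theorem}\label{ruin}
If $F$ is subexponential and satisfies \textup{(G)}, then for every $\eps\in(0,1)$,
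\[
 \Nruin(\eps,u)\sim L(u)/h(\eps),\qquad u\to\infty .
\]
If $\Ftail$ is regularly varying with index $-\alpha<0$ and $\eps$ is sufficiently
small, then the lower and upper limits of $\Nruin(\eps,u)/\log u$ lie between the
outer terms of Theorem \ref{frechet}\textup{(b)}.
\end{theorem}

\begin{proof}
By (A5), PH claims of order $n$ have a ruin probability that is an ME function of
order $n$. Moreover $\psi/\rho$ is the tail of a continuous distribution, and it is
asymptotic to $\Ftail/(1-\rho)$. The lower bounds follow by applying Theorems
\ref{main} and \ref{frechet} to this tail.

For the upper bounds fix $h<h(\eps)$, or $\tau<\tau(\eps)$, and multiply the series
constructed above by $\mu$. It then satisfies \eqref{hyp} for $I=T_1B$, with $\eps$
replaced by some $\eps_1<\eps$. Apply Proposition \ref{upper} with $j=1$, $\eps_1$
and a small $\delta_0$. Let $\rho_u$, $F_u$ and $\psi_u$ correspond to the resulting
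claim size distribution $B_u$. It suffices to show that $|\psi_u-\psi|\le\eps\psi$ on
$[0,u]$ if $\delta_0$ is small enough.

Fix $\eps_2\in(\eps_1,\eps)$. Define distributions $F_\pm$ on $[0,\infty)$ by
$\Ftail_-=(1-\eps_2)\Ftail$ and $\Ftail_+=\min\{1,(1+\eps_2)\Ftail\}$. Choose
$0<\rho_-<\rho<\rho_+<1$ such that
\[
 \frac{(1-\eps_2)\rho_-}{1-\rho_-}>\frac{(1-\eps)\rho}{1-\rho},\qquad
 \frac{(1+\eps_2)\rho_+}{1-\rho_+}<\frac{(1+\eps)\rho}{1-\rho}.
\]
Let $\psi_\pm$ be the right side of \eqref{PK} for the pairs $(\rho_\pm,F_\pm)$. By
(A5) there is a point $x_3$, independent of $\delta_0$ and $u$, such that
$\psi_-\ge(1-\eps)\psi$ and $\psi_+\le(1+\eps)\psi$ on $[x_3,\infty)$.

The mean $T_1B_u(0)$ of $B_u$ is within $\delta_0$ of $\mu$. So for small $\delta_0$
we have $\rho_-\le\rho_u\le\rho_+$, and $\Ftail_-\le\Ftail_u\le\Ftail_+$ on $[0,u]$.
The value of \eqref{PK} at $x$ depends only on $\rho$ and on the restriction of
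$\Ftail$ to $[0,x]$, and it is nondecreasing in both. Thus
$\psi_-\le\psi_u\le\psi_+$ on $[0,u]$, which settles the range $[x_3,u]$.

Finally, $|\rho_u-\rho|\le C\delta_0$ and $|F_u-F|\le C\delta_0$ on $[0,u]$, where $C$
is independent of $u$ and $\delta_0$. Hence $|F_u^{*n}-F^{*n}|\le Cn\delta_0$ on
$[0,u]$, and $|\psi_u-\psi|=O(\delta_0)$ there, uniformly in $u$. For small
$\delta_0$ this is below $\eps\psi(x_3)$, which settles the range $[0,x_3]$.
\end{proof}

The first part applies to lognormal and heavy-tailed Weibull claims. Their integrated
tails are subexponential \citep{FKZ}, and (G) is checked as in Examples \ref{exW} and
\ref{exL}.

\section{Discrete scaling distributions with a prescribed support}\label{sec4}

We now fix the PH factor and the support of the scaling variable, and ask for a
relative error that vanishes at infinity. Let $Y$ have an arbitrary PH distribution
$G$. Its tail satisfies
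\begin{equation}\label{PHtail}
 \Gtail(y)\sim\gamma y^{\eta-1}\e^{-\lambda y},\qquad y\to\infty,
\end{equation}
for some $\gamma,\lambda>0$ and some integer $\eta\ge1$
\citep[see][equation (2.2)]{ABBY}. Let $0<s_1<s_2<\cdots\to\infty$. Under (G) we
define, for all large $i$, the numbers $z_i$ and $\Delta_i$ by
\[
 r(z_i)=\lambda/s_i,\qquad\Delta_i=L(z_{i+1})-L(z_i).
\]
The weights in the next theorem are a discrete form of the saddlepoint inversion of
\citet{FY} and \citet{BKR}. The normal limit of tilted measures, which we use for
necessity, also comes from that theory.

\begin{theorem}\label{support}
Assume \textup{(G)}. There exists a random variable $S$ with values in $\{s_i\}$,
independent of $Y$, such that $\Prob(SY>x)\sim\Ftail(x)$ if and only if
$\Delta_i\to0$. In that case one may take
\begin{equation}\label{weights}
 \Prob(S=s_i)=\frac{\Delta_i}{\gamma\sqrt{2\pi}}
 \Big(\frac{s_i}{z_i}\Big)^{\eta-1}f(z_i)\,\e^{\lambda z_i/s_i}
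\end{equation}
for all sufficiently large $i$, and place the remaining mass at $s_1$.
\end{theorem}

\begin{proof}
Suppose that $\Delta_i\to0$, and let $p(i)$ be the right side of \eqref{weights}. By
\eqref{tangent},
\[
 \frac{p(i)\Gtail(x/s_i)}{f(x)}=\frac{\Delta_i}{\sqrt{2\pi}}\e^{-D(x,z_i)}\omega_i(x),
 \qquad\omega_i(x)=\frac{\Gtail(x/s_i)\e^{\lambda x/s_i}}{\gamma(z_i/s_i)^{\eta-1}} .
\]
By Lemma \ref{geometry}, $z_i/s_i=z_ir(z_i)/\lambda\to\infty$, and
$\omega_i(x)\to1$ uniformly when $x\to\infty$ with $d(x,z_i)$ bounded. The derivative
of $\log x$ with respect to $L$ tends to zero. So for all large $x$ and $i$,
\eqref{PHtail} gives
\[
 \omega_i(x)\le C(1+x/z_i)^{\eta-1}\le C'\e^{d(x,z_i)/4}.
\]
By Lemma \ref{geometry}(iii), the terms with $d(x,z_i)>b$ therefore add up to
$O(\e^{-b/4})$. By Lemma \ref{geometry}(ii), the other terms form, up to $o(1)$, a
Riemann sum for the integral of the standard normal density over $[-b,b]$. Its mesh
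tends to zero. Hence $\sum_{i\ge i_0}p(i)\Gtail(x/s_i)\sim f(x)$ for every large
$i_0$. Since $\Gtail(x/s_i)\ge\Gtail(x/s_1)>0$, the $p(i)$ are summable. Choose $i_0$
with $\sum_{i\ge i_0}p(i)<1$. The mass at $s_1$ contributes $o(f(x))$.

Conversely, let $p(i)=\Prob(S=s_i)$ and suppose that $\Prob(SY>x)\sim f(x)$. We first
show that
\[
 Q(x):=\gamma\sum_ip(i)(x/s_i)^{\eta-1}\e^{-\lambda x/s_i}\sim f(x).
\]
Fix $a>0$. In both $Q(x)$ and $\sum_ip(i)\Gtail(x/s_i)$, the terms with $s_i\ge x/a$
add up to at most a constant times
\[
 \Prob(S\ge x/a)\le\Prob(SY>2x)/\Gtail(2a)=o(f(x)),
\]
where we used $xr(x)\to\infty$. By \eqref{PHtail}, the ratios of the other
corresponding terms are uniformly close to one when $a$ is large. This proves that
$Q\sim f$.

Let $\xi_x$ be a random variable that takes the value $w(x)(r(x)-\lambda/s_i)$ with
probability proportional to $p(i)s_i^{1-\eta}\e^{-\lambda x/s_i}$. For a fixed real
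$v$ put $x'=x+vw(x)$. Then $d(x,x')\to|v|$, and
\[
 \mathbb E\,\e^{v\xi_x}=\e^{r(x)(x'-x)}\Big(\frac x{x'}\Big)^{\eta-1}\frac{Q(x')}{Q(x)}
 \sim\e^{D(x',x)}\to\e^{v^2/2}.
\]
By (A6), $\xi_x$ converges in distribution to a standard normal variable.

Suppose that $\Delta_i\ge2b>0$ along a subsequence, and let $x\to\infty$ through the
corresponding points with $L(x)=L(z_i)+b$. Define $x_\pm$ by $L(x_\pm)=L(x)\pm b$.
None of the numbers $\lambda/s_j$ lies strictly between $r(x_+)$ and $r(x_-)$. Since
$\dd r/\dd L=-1/w$, we have $w(x)(r(x)-r(x_\pm))\to\pm b$. Thus
$\Prob(|\xi_x|<b/2)=0$ eventually, which contradicts the normal limit.
\end{proof}

To apply the criterion, define $z(s)$ by $r(z(s))=\lambda/s$. A change of variables
gives
\begin{equation}\label{gaps}
 \Delta_i=\int_{s_i}^{s_{i+1}}(wr)(z(s))\,\frac{\dd s}s
 =\frac1\lambda\int_{s_i}^{s_{i+1}}(wr^2)(z(s))\,\dd s .
\end{equation}

\begin{Example}[Lognormal target]
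In Example \ref{exL} we have $wr^2=O((\log x)^{3/2}/x)$, so $\Delta_i\to0$ for
$s_i=i$. For every PH variable $Y$, formula \eqref{weights} therefore defines an
integer-valued $S$ such that $SY$ is tail equivalent to $\mathrm{LN}(\mu,\sigma^2)$.
This settles the case left open in the conclusion of \citet{RX}.
\end{Example}

\begin{Example}[Weibullian target]
In Example \ref{exW}, $wr^2$ is asymptotically proportional to $x^{3p/2-1}$. An
integer-valued scaling can reproduce the tail if and only if $p<2/3$, whatever the PH
factor may be.
\end{Example}

\begin{Example}[Geometric supports]
If $s_{i+1}/s_i\ge c>1$ for all $i$, then $\Delta_i\to\infty$ by \eqref{gaps} and Lemma
\ref{geometry}(i). No phase-type scale mixture with such a support is tail equivalent
to a distribution satisfying (G).
\end{Example}

\section{Conclusion}\label{sec5}

For heavy tails satisfying (G), the cost of a phase-type approximation is measured by
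the length $L(u)=\int^u\sqrt{-R''}$. A relative error $\eps$ requires asymptotically
one phase for every $h(\eps)$ units of this length. Scaling distributions whose atoms
correspond to equally spaced values of $L$ attain this rate, and no matrix-exponential
function does better. Tail equivalence is possible exactly when the spacings tend to
zero. When the integrated tail is subexponential and satisfies (G), the same count holds
for ruin probabilities.

Two questions remain open. For regularly varying tails and fixed $\eps$, we have not
decided whether complex eigenvalues can improve the constant $1/\tau(\eps)$. Theorem
\ref{frechet} only bounds the possible gain. Also, our sharp results hold for fixed
$\eps$ as $u\to\infty$, and they do not estimate the number of phases spent on the body
of the distribution. That number can matter at moderate levels, or when $\eps$ decreases
with $u$.

\begin{thebibliography}{99}
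\small

\bibitem[Albrecher et al.(2021)]{ABBY}
Albrecher, H., M.~Bladt, M.~Bladt, and J.~Yslas (2021).
Continuous scaled phase-type distributions. arXiv:2103.02457.

\bibitem[arXiv:2612.31705(2026)]{Sharp}
arXiv:2612.31705 (2026). Sharp Gaussian approximation on the line. Preprint.

\bibitem[arXiv:2612.39674(2026)]{Impurity}
arXiv:2612.39674 (2026). Complexity of real-time quantum impurity dynamics. Preprint.

\bibitem[Asmussen and Albrecher(2010)]{AA}
Asmussen, S. and H.~Albrecher (2010). \emph{Ruin Probabilities} (2nd ed.).
World Scientific.

\bibitem[Balkema et al.(1993)]{BKR}
Balkema, A.~A., C.~Kl\"uppelberg, and S.~I. Resnick (1993).
Densities with Gaussian tails. \emph{Proc. London Math. Soc.} 66, 568--588.

\bibitem[Beylkin and Monz\'on(2010)]{BM}
Beylkin, G. and L.~Monz\'on (2010). Approximation by exponential sums revisited.
\emph{Appl. Comput. Harmon. Anal.} 28, 131--149.

\bibitem[Bingham et al.(1987)]{BGT}
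Bingham, N.~H., C.~M. Goldie, and J.~L. Teugels (1987). \emph{Regular Variation}.
Cambridge University Press.

\bibitem[Bladt et al.(2015)]{BNS}
Bladt, M., B.~F. Nielsen, and G.~Samorodnitsky (2015).
Calculation of ruin probabilities for a dense class of heavy tailed distributions.
\emph{Scand. Actuar. J.}, 573--591.

\bibitem[Bladt and Rojas-Nandayapa(2017)]{BR}
Bladt, M. and L.~Rojas-Nandayapa (2017).
Fitting phase-type scale mixtures to heavy-tailed data and distributions.
arXiv:1705.04357.

\bibitem[Bochud and Challet(2006)]{BC}
Bochud, T. and D.~Challet (2006).
Optimal approximations of power-laws with exponentials. arXiv:physics/0605149.

\bibitem[Braess(1986)]{Braess}
Braess, D. (1986). \emph{Nonlinear Approximation Theory}. Springer.

\bibitem[Curtiss(1942)]{Curtiss}
Curtiss, J.~H. (1942). A note on the theory of moment generating functions.
\emph{Ann. Math. Statist.} 13, 430--433.

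\bibitem[Feigin and Yashchin(1983)]{FY}
Feigin, P.~D. and E.~Yashchin (1983). On a strong Tauberian result.
\emph{Z. Wahrsch. Verw. Gebiete} 65, 35--48.

\bibitem[Feldmann and Whitt(1998)]{FW}
Feldmann, A. and W.~Whitt (1998). Fitting mixtures of exponentials to long-tail
distributions to analyze network performance models.
\emph{Performance Evaluation} 31, 245--279.

\bibitem[Foss et al.(2011)]{FKZ}
Foss, S., D.~Korshunov, and S.~Zachary (2011).
\emph{An Introduction to Heavy-Tailed and Subexponential Distributions}. Springer.

\bibitem[Ma et al.(2024)]{MWY}
Ma, Y., Y.~Wu, and P.~Yang (2024).
On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

\bibitem[McLean(2016)]{McLean}
McLean, W. (2016). Exponential sum approximations for $t^{-\beta}$. arXiv:1606.00123.

\bibitem[Peralta et al.(2017)]{PRXY}
Peralta, O., L.~Rojas-Nandayapa, W.~Xie, and H.~Yao (2017).
Approximation of ruin probabilities via Erlangized scale mixtures. arXiv:1705.09405.

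\bibitem[Richter(1957)]{Richter}
Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von
Erwartungswerten. \emph{Bl\"atter der DGVM} 3, 147--162.

\bibitem[Rojas-Nandayapa and Xie(2015)]{RX}
Rojas-Nandayapa, L. and W.~Xie (2015).
Asymptotic tail behavior of phase-type scale mixture distributions. arXiv:1502.01811.

\bibitem[Vatamidou et al.(2014)]{VAVZ}
Vatamidou, E., I.~J. B.~F. Adan, M.~Vlasiou, and B.~Zwart (2014).
On the accuracy of phase-type approximations of heavy-tailed risk models.
\emph{Scand. Actuar. J.}, 510--534.

\bibitem[Whittaker and Watson(1927)]{WW}
Whittaker, E.~T. and G.~N. Watson (1927). \emph{A Course of Modern Analysis}
(4th ed.). Cambridge University Press.

\end{thebibliography}

\section{Appendix}

The following classical results were used above.

\begin{enumerate}[label=(A\arabic*)]
\item \emph{Theta functions} \citep[Chapter 21]{WW}. For $0<q<1$, $h>0$ and real
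$\xi,v$,
\begin{gather*}
 \vartheta(\xi;q)=\sum_{k\in\ZZ}q^{k^2}\e^{\ii k\xi}
 =\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos\xi+q^{4m-2}),\\
 \sum_{k\in\ZZ}\e^{-(v-kh)^2/2}
 =\frac{\sqrt{2\pi}}h\,\vartheta\big(2\pi v/h;\e^{-2\pi^2/h^2}\big).
\end{gather*}

\item \emph{Regular variation} \citep[Theorems 1.5.2 and 1.5.6]{BGT}. Let $\Ftail$ be
regularly varying with index $-\alpha<0$. Then $\Ftail(tx)/\Ftail(x)\to t^{-\alpha}$
as $x\to\infty$, locally uniformly in $t>0$. There is a constant $C$ such that
\[
 \Ftail(y)/\Ftail(x)\le C\max\{(x/y)^{2\alpha},(x/y)^{\alpha/2}\},\qquad x,y\ge1 .
\]

\item \emph{The gamma function} \citep[Chapters 12 and 13]{WW}. For $a>0$, the modulus
$|\Gamma(a+\ii y)|$ is positive and decreasing in $|y|$. It is asymptotic to
$\sqrt{2\pi}\,|y|^{a-1/2}\e^{-\pi|y|/2}$ as $|y|\to\infty$. The beta integral gives
\[
 \int_{-\infty}^\infty\cosh(v/2)^{-\alpha}\e^{\ii yv}\,\dd v
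 =2^\alpha|\Gamma(\alpha/2+\ii y)|^2/\Gamma(\alpha).
\]

\item \emph{Atomic representations} \citep{Richter}. Given a positive measure and $m$
integrable real functions, there is a positive measure with at most $m$ atoms that gives
these functions the same integrals.

\item \emph{Ruin probabilities} \citep[Chapters IX and X]{AA}. For
$\mathrm{PH}(\bm\beta,\bm\Lambda)$ claims with $\rho<1$,
\[
 \psi(x)=\bm\beta_+\e^{(\bm\Lambda-\bm\Lambda\bm e\bm\beta_+)x}\bm e,
 \qquad\bm\beta_+=-\kappa\bm\beta\bm\Lambda^{-1},
\]
while $\psi\equiv1$ for $\rho\ge1$. If $F$ is a subexponential distribution on
$[0,\infty)$ and $0<\rho<1$, then the right side of \eqref{PK} is asymptotic to
$\rho\Ftail(x)/(1-\rho)$. A distribution whose tail is asymptotically proportional to a
subexponential tail is subexponential.

\item \emph{Moment generating functions} \citep{Curtiss}. If
$\mathbb E\,\e^{v\xi_n}\to\e^{v^2/2}$ for all $v$ in a neighborhood of zero, then
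$\xi_n$ converges in distribution to a standard normal variable.
\end{enumerate}

\end{document}
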